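# When Does a Gaussian Process Prior Make Model-Free Reinforcement Learning Efficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many model-free algorithms explore by placing a Gaussian process (GP) prior on the optimal action-value function. We study whether this hypothesis makes reinforcement learning sample efficient when the dynamics are arbitrary and independent of the value function. The answer depends on the correlation time $L$ of the prior across the steps of an episode. For every kernel, we learn an $\epsilon$-optimal policy from $\tilde O(H^6A^L\gamma/\epsilon^2)$ episodes, where $H$ is the horizon, $A$ the number of actions and $\gamma$ an information gain. No simulator, Bellman completeness, gap or coverage assumption is needed. Conversely, there are GP priors under which $\exp(L^{\Omega(1)})$ samples are necessary, even with two actions, known dynamics and a simulator.

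## 1 Introduction

Gaussian priors on value functions are a standard tool for exploration in reinforcement learning (RL). They underlie GP temporal difference learning (Engel et al., 2005), randomized value functions (Osband et al., 2016) and Bayesian deep Q-networks (Azizzadenesheli et al., 2018). Fan, Chen and Wang (2018) argued that the GP hypothesis on optimal values is itself enough for efficient learning, and that unsuccessful demonstrations help.

Existing theory neither supports nor refutes this. Known guarantees restrict the dynamics, either through a model or by requiring the function class to be closed under Bellman backups. Without such restrictions, even a linear optimal action-value function can take exponentially many samples to learn (Weisz et al., 2021). Those lower bounds draw the parameter from specially built finite sets and use a growing number of actions, so they do not cover a Gaussian parameter.

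Does a Gaussian prior remove the exponential barrier? We show that it does when the prior decorrelates over time, and that it can fail to do so otherwise. Our contributions are:

- A proof that policies drawn from the prior cover the optimal policy on average, at a cost set by the correlation time $L$ instead of the horizon (Theorem 1).
- A model-free algorithm for arbitrary unknown dynamics. For a kernel of rank $d$ it needs $\tilde O(H^6A^Ld/\epsilon^2)$ episodes (Theorem 2).
- A lower bound of $\exp(d^{\Omega(1)})$ samples for an isotropic Gaussian parameter shared across steps, with two actions and known dynamics (Theorem 3).

## 2 Related Work

Bayesian regret is well understood when the prior is on the model. The analysis of Osband et al. (2013) has been sharpened for tabular and linear models (Goo and Hong, 2026) and extended to GP dynamics on unbounded spaces (Flynn et al., 2026). Model-free posterior sampling has been analyzed under Bellman completeness (Dann et al., 2021), an assumption that also permits efficient computation in the linear case (Fan, 2026). Fan, Chen and Wang (2018) state square-root bounds from a GP hypothesis alone. For priors on action values, which their algorithm uses, Theorem 3 shows that with stochastic transitions no such bound has a constant polynomial in the horizon and the rank.

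For linear optimal action values, Weisz et al. (2021) and Wang et al. (2021) prove exponential lower bounds with exponentially many actions. Weisz et al. (2022) reduce this to polynomially many actions and leave open the case of a fixed number of actions with stochastic transitions. We borrow their idea of features that shrink along every trajectory. To handle a Gaussian parameter, we use the conditioning technique of Bolthausen (2014), followed by a second moment computation as in Ding and Sun (2019).

Our algorithm learns backwards in time, like PSDP (Bagnell et al., 2003). In the worst case, realizability and bounded concentrability do not make such policy learning efficient (Li, 2026). Each of our stages solves a multi-group learning problem by sleeping experts (Blum and Mansour, 2007; Tosh and Hsu, 2022), using the update of Cesa-Bianchi et al. (2007). The new step is the choice of groups, which lets averaging over the prior stop errors from compounding.

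## 3 Theoretical Analysis

An episode has $H$ layers and each state has $A\ge2$ actions. States record their layer. The initial distribution and the transition kernel $P$ are fixed and arbitrary.

Nature draws a GP $Q=\mathbb EQ+\sum_i\vartheta_i\phi_i$ on state-action pairs, with measurable $\phi_i$ and independent standard normal $\vartheta_i$. Its kernel is $k$, and we assume $|\mathbb EQ(z)|\le1$ and $k(z,z)\le1$. Put $V(s)=\max_aQ(s,a)$, with $V=0$ after layer $H$. The reward at $z$ is

$$\bar r(z)=Q(z)-(PV)(z)\tag{1}$$

plus independent $N(0,1)$ noise. Equation (1) says exactly that $Q$ is the optimal action-value function.

The learner knows the prior. Write $J(\pi)$ for the value of a policy and $J^*$ for the optimal value. Then $\mathrm{BayesRegret}(K)=\mathbb E\sum_{t\le K}(J^*-J(\pi_t))$.

We use two parameters of the prior. The information gain (Srinivas et al., 2012) is

$$\gamma_m=\max\Big\{1,\ \sup_{z_1,\dots,z_m}\tfrac12\log\det\big(I+[k(z_i,z_j)]_{i,j}\big)\Big\}.$$

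Let $\rho(l)$ be the largest correlation, over all $h$, between a linear combination of values of $Q$ in layers $\le h-l$ and one in layers $\ge h$. The **correlation time** is

$$L=\min\Big\{l\ge1:\ \sum_{j\ge l}\rho(j)\le\frac1{2\sqrt A}\Big\}.$$

Independent layers give $L=1$, and $L\le H$ always holds.

### 3.1 Expectation of importance weights in GP

Fix $\eta>0$ and let $\pi_f(a|s)\propto e^{f(s,a)/\eta}$. Fix a layer $h$. Let $\mathcal F$ be generated by the values of $Q$ in layers $\ge h$, and write

$$\bar Q=\mathbb E[Q\mid\mathcal F],\qquad Z=Q-\bar Q.$$

The process $Z$ is independent of $\mathcal F$ and vanishes in layers $\ge h$.

For a history $\tau=(s_1,a_1,\dots,s_h)$, let $\tau^-$ be its prefix containing the actions of layers $\le h-L$. Let $\mu$ be the law of $\tau$ when those actions follow $\pi_{Q'}$, for a fresh prior draw $Q'$, and the later actions are uniform. Define

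$$p_f(\tau)=\mathbb E_Z\prod_{j<h}\pi_{f+Z}(a_j|s_j),\qquad w_f(\tau)=A^{\min(L,h)-1}\frac{p_f(\tau)}{\mathbb E\,p_{\bar Q}(\tau^-)},$$

where $p_f(\tau^-)$ includes only the actions of $\tau^-$. Given $\mathcal F$, the history generated by $\pi_Q$ has law $w_{\bar Q}\,\mu$. The weights $w_f$ do not involve $P$.

**Theorem 1.** *For all dynamics and all $\eta>0$, we have $\mathbb E\,\mathbb E_{\tau\sim\mu}\,w_{\bar Q}(\tau)^2\le2A^{L-1}$.*

*Proof.* Let $w^-=p_{\bar Q}(\tau^-)/\mathbb Ep_{\bar Q}(\tau^-)$. Since $w_{\bar Q}\le A^{L-1}w^-$,

$$\mathbb E_\mu w_{\bar Q}^2\le A^{L-1}\mathbb E_\mu[w_{\bar Q}w^-]=A^{L-1}\mathbb E_\mu(w^-)^2.$$

Here $w^-$ is the likelihood ratio of $\tau^-$ given $\mathcal F$ against its marginal law. Enlarge $\tau^-$ by recording $Q(s_j,a)$ for all $a$ and all $j\le h-L$. By Jensen's inequality, this can only increase the second moment.

Apply Gram–Schmidt to the centered recorded variables in temporal order, inserting an independent dummy Gaussian whenever a residual vanishes. This gives orthonormal variables $e_i$, with $A$ of them per layer. Under the marginal law their values $\zeta_i$ are independent standard normals. Let $\Pi$ be conditional expectation given $\mathcal F$, and let $M_{ii'}=\mathbb E[\Pi e_i\,\Pi e_{i'}]$ for the given sequence of states.

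The transition and policy factors cancel in the likelihood ratio. What remains is the ratio of the densities of $N(u,I-M)$ and $N(0,I)$ at $\zeta$, where $u=(\Pi e_i)_i\sim N(0,M)$. Averaging its square over $u$ gives

$$\det(I-M^2)^{-1/2}\exp\big(\zeta^\top M(I+M)^{-1}\zeta\big).$$

Put $R=\sum_{l\ge L}\rho(l)$, so that $AR^2\le1/4$. On the span of the $e_i$ of layer $j$, the operator $\Pi$ has norm at most $\rho(h-j)$. Hence $\operatorname{tr}M\le1/4$ and $\det(I-M^2)\ge15/16$. If $\zeta^{(j)}$ is the block of layer $j$, then

$$\zeta^\top M\zeta\le\Big(\sum_j\rho(h-j)\|\zeta^{(j)}\|\Big)^2\le R\sum_j\rho(h-j)\|\zeta^{(j)}\|^2.$$

The exponential of the right side has mean $\prod_j(1-2R\rho(h-j))^{-A/2}\le e^{2AR^2}\le e^{1/2}$. Finally, $(16e/15)^{1/2}<2$. $\square$

### 3.2 Sample complexity and BayesRegret under a GP prior

#### 3.2.1 Short correlation time

Let $C$ be a large absolute constant. Given $\epsilon>0$, set

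$$\eta=\frac{\epsilon}{4H\log A},\qquad B=CH\log A\sqrt{H+\log(2+1/\epsilon)}.$$

Choose $m$ with

$$\frac{\gamma_m}m\le\frac{\epsilon^4}{CB^2H^7\log^3A},\tag{2}$$

and put

$$n=\Big\lceil\frac{400H^2B^2A^L\gamma_m}{\epsilon^2}\Big\rceil,\qquad\lambda=\sqrt{\frac{\gamma_m}{6nB^2A^L}},\qquad W=\frac1{2\lambda AB},\qquad\bar w_f=\min(w_f,W).$$

The algorithm has phases $h=H,\dots,1$ of $n$ episodes each. Phase $h$ uses the notation of Section 3.1 and maintains distributions $q_t$ on functions, where $q_1$ is the prior law of $\bar Q$. It sets

$$\pi_{h,t}(a|\tau)=\frac{\int\bar w_f(\tau)\,\pi_f(a|s_h)\,q_t(df)}{\int\bar w_f(\tau)\,q_t(df)}.\tag{3}$$

Episode $t$ draws $\tau\sim\mu$, takes a uniform action $a_h$, and then follows the already learned $\hat\pi_{h+1},\dots,\hat\pi_H$. Let $Y$ be the sum of the rewards in layers $\ge h$, each clipped to $[-B/H,B/H]$. Earlier rewards are discarded. The update is

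$$X_t(f)=A\,\bar w_f(\tau)\big(\pi_f(a_h|s_h)-\pi_{h,t}(a_h|\tau)\big)Y,\qquad q_{t+1}=(1+\lambda X_t)\,q_t.\tag{4}$$

We have $|\lambda X_t|\le1/2$, and (3) gives $\int X_t\,dq_t=0$. So $q_{t+1}$ is a probability measure. The phase returns $\hat\pi_h=\frac1n\sum_t\pi_{h,t}$.

**Theorem 2.** *For every GP prior, all dynamics and every $m$ satisfying (2), the algorithm returns a policy with $\mathbb E[J^*-J(\hat\pi)]\le\epsilon$ after*

$$Hn=\tilde O\big(H^6A^L\gamma_m/\epsilon^2+H\big)$$

*episodes. If $k$ has rank $d$, then $\gamma_m=\tilde O(d)$ for a suitable $m$, and committing to $\hat\pi$ gives $\mathrm{BayesRegret}(K)=\tilde O\big(H^{5/2}(A^Ld)^{1/3}K^{2/3}\big)$.*

*Proof.* **Smoothing and clipping.** Draw a trajectory tree from the dynamics, with one successor for each action at each node (Kearns et al., 1999). It has at most $2A^H$ state-action pairs and is independent of $Q$. The trajectory of any policy, even one depending on $Q$, can be realized as a path in it. A centered GP $g$ with variance at most $\sigma^2$ satisfies

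$$\mathbb E\max_{\rm tree}|g|\le\sigma\sqrt{6H\log A}.\tag{5}$$

By (1), the reward at a fixed pair has sub-Gaussian norm $O(\sqrt{\log A})$ under the prior. Summing its tail over the tree shows that clipping changes the expected value of any policy by at most $\epsilon/8$. Also $J^*-J(\pi_Q)\le H\eta\log A=\epsilon/4$. Writing $\tilde J$ for clipped values, it remains to prove

$$\mathbb E[\tilde J(\pi_Q)-\tilde J(\hat\pi)]\le\epsilon/2.$$

**Decomposition.** Let $U_h(\tau,a)$ be the expected clipped return from layer $h$ when $a$ is followed by $\hat\pi$. Define

$$D_h(\tau,f)=\sum_a\big(\pi_f(a|s_h)-\hat\pi_h(a|\tau)\big)U_h(\tau,a),\qquad\Gamma_h(f)=\mathbb E_{\tau\sim\mu}[w_f(\tau)D_h(\tau,f)].$$

Switching from $\hat\pi$ to $\pi_Q$ one layer at a time gives

$$\tilde J(\pi_Q)-\tilde J(\hat\pi)=\sum_h\mathbb E_{\tau\sim\pi_Q}D_h(\tau,Q).$$

Let $\mathcal G$ be generated by $\mathcal F$ and all data used in phases $\ge h$. These data depend on $Q$ only through layers $\ge h$, so $Z$ is independent of $\mathcal G$. The function $D_h(\cdot,Q)=D_h(\cdot,\bar Q)$ is $\mathcal G$-measurable. Averaging over $Z$ therefore yields the identity

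$$\mathbb E\,\mathbb E_{\tau\sim\pi_Q}D_h(\tau,Q)=\mathbb E\,\Gamma_h(\bar Q).\tag{6}$$

We next replace $\bar Q$ by a copy that carries finite information about it.

**Lemma 1.** *There is a random function $f$ with the law of $\bar Q$ such that $I(f;\bar Q)\le\gamma_m$ and $f-\bar Q$ is a centered GP with variance at most $12\gamma_m/m$.*

To prove this, observe $\bar Q$ with unit noise at $m$ points, each time choosing a point whose posterior variance $\sigma_t^2$ is at least half the supremum. The covariance of $\bar Q$ is dominated by $k$, so the information gained is $\frac12\sum_t\log(1+\sigma_t^2)\le\gamma_m$. Since $\sigma_t^2\le1$, this gives $\sum_t\sigma_t^2\le3\gamma_m$. The final posterior variance is thus at most $6\gamma_m/m$ everywhere. A draw $f$ from this posterior proves the lemma.

Take $f$ independent of everything else given $\bar Q$. The quantity $\Gamma_h(f)$ is a difference of two expectations, each of a function bounded by $B$, over trajectories of $\pi_{f+Z}$. At each state, the total variation distance between $\pi_{f+Z}$ and $\pi_{\bar Q+Z}$ is at most $\max_a|f-\bar Q|/\eta$. By (5) and (2),

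$$\mathbb E|\Gamma_h(f)-\Gamma_h(\bar Q)|\le\frac{4BH}\eta\sqrt{\frac{72H\gamma_m\log A}m}\le\frac\epsilon{4H}.\tag{7}$$

**Error of one phase.** By (4), $\int\prod_t(1+\lambda X_t)\,dq_1=1$. The Donsker–Varadhan inequality, applied conditionally on $\mathcal G$, gives

$$\mathbb E\sum_t\log(1+\lambda X_t(f))\le I(f;\bar Q)\le\gamma_m.$$

We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Since $f$ has the law of $\bar Q$ and is independent of the sampled histories, Theorem 1 gives

$$\mathbb EX_t(f)^2\le2AB^2\,\mathbb E\,\mathbb E_\mu w_f^2\le4B^2A^L.$$

Consequently,

$$\mathbb E\,\mathbb E_\mu[\bar w_fD_h(\cdot,f)]=\frac1n\mathbb E\sum_tX_t(f)\le\frac{\gamma_m}{\lambda n}+4\lambda B^2A^L.$$

Because $|D_h|\le2B$ and $w_f-\bar w_f\le w_f^2/(4W)$, removing the cap costs at most $2\lambda B^2A^L$. Hence

$$\mathbb E\,\Gamma_h(f)\le5B\sqrt{A^L\gamma_m/n}\le\epsilon/(4H).$$

Adding (7) and summing (6) over $h$ proves the first claim.

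For rank $d$, we have $\gamma_m\le1+\frac d2\log(1+m)$. By (5), any episode has expected regret $O(H^{3/2}\sqrt{\log A})$. Choosing $\epsilon=H^{5/2}(A^Ld/K)^{1/3}$ proves the regret bound. $\square$

#### 3.2.2 Long correlation time

Now let the learner know the dynamics. It may also query a simulator for a reward and a next state at any state-action pair.

**Theorem 3.** *Let $d$ be sufficiently large and $H\ge d^{11}$. Consider any algorithm that receives the prior and the dynamics, makes at most $N=\exp(d^{0.004})$ queries, and outputs $\hat\pi$. There are dynamics with two actions and a GP prior of rank at most $d$, with $L\le d^{11}$, such that*

$$\mathbb E[J^*-J(\hat\pi)]\ge1/2.$$

*In particular, for $K\le N/H$, every online algorithm has $\mathrm{BayesRegret}(K)\ge K/2$ on some such instance.*

*Proof.* We take $H=d^{11}$, since longer episodes can be padded with layers where $Q=0$. All asymptotics are as $d\to\infty$, and the notation below is local to this proof.

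The function $Q$ will be affine in $\theta\sim N(\frac1{10}\mathbf 1,I_d)$. We arrange that the rewards the learner finds reveal only the magnitudes $\alpha_j=|\theta_j|$ and $o(d)$ noisy linear measurements. These leave the signs uncertain. Set

$$p=\lceil d^{0.99}\rceil,\qquad\ell=\lceil d^{0.98}\rceil,\qquad\delta=\exp(-d^{0.005}).$$

**A subspace without sparse vectors.** Let $G$ be a $p\times d$ standard Gaussian matrix independent of $\theta$. Append the row $\mathbf1^\top$ to obtain $\bar G$, and let $E=\ker\bar G$. With probability $1-o(1)$,

$$\|\bar G^\top u\|\ge\|u\|\ \text{ for all }u,\qquad\|\xi\|_1\ge d^{0.493}\|\xi\|\ \text{ for all }\xi\in E.\tag{8}$$

The first property holds because $G$ restricted to $\mathbf1^\perp$ has least singular value at least $\sqrt d/2$, while $\|G\mathbf1\|\le2\sqrt{pd}$. The second follows from Markov's inequality and the $M^*$ bound: the expected Euclidean diameter of the section of the $\ell_1$ unit ball by $\ker G$ is $O(\sqrt{\log d/p})$ (Vershynin, 2018, Section 9.4).

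Assume (8). Every unit $\xi\in E$ has at least $\ell$ coordinates that are at most $-1/d$. Otherwise $\sum_j\xi_j=0$ would give $\|\xi\|_1\le2\sqrt\ell+2$. Let $I(\xi)$ consist of the first $\ell$ such indices.

**A quadratic built from binary choices.** Fix a unit $\xi\in E$. With sums over $j\in I(\xi)$, put

$$w_j=-\xi_j,\qquad w=\sum_jw_j,\qquad S_\xi=\sum_j\theta_j,\qquad y_j=\theta_j-\frac{w_j}wS_\xi.$$

Then

$$\Phi_\xi(\theta):=\sum_j\frac{\theta_j^2}{w_j}=\frac{S_\xi^2}w+\sum_j\frac{y_j^2}{w_j}.$$

This function depends only on $\alpha$. As linear forms evaluated at $\xi$, each $y_j$ vanishes and $S_\xi$ equals $-w$.

For $y\in[u_0,u_1]$ we have

$$y^2=2u_0y-u_0^2+2\int_{u_0}^{u_1}(y-u)_+\,du.$$

Apply this to $S_\xi$ on $[1,2d]$ and to each $y_j$ on $[-2d,2d]$. Write the sum of the $\ell+1$ integrals as an expectation, by picking an integral and a point of its interval uniformly. We obtain a fixed pair $(g_0,c_0)$ and a random pair $(g,c')$, determined by $\xi$ and this sampling, such that

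$$\Phi_\xi(\theta)=\langle g_0,\theta\rangle+c_0+\mathbb E_{g,c'}(\langle g,\theta\rangle+c')_+\quad\text{if }S_\xi\ge1\text{ and }\|\theta\|_1\le d.\tag{9}$$

They satisfy $\langle g_0,\xi\rangle=-2$ and $\langle g,\xi\rangle\le0$. Since $w_j\ge1/d$, the quantities $\|g_0\|,\|g\|,|c'|$ are $O(d^4)$.

**The MDP.** A state consists of a layer and two labels $(c,x)\in\mathbb R\times\mathbb R^d$, one per action. An action with label $(c,x)$ has

$$Q=c+\langle x,\theta\rangle.$$

The initial state has labels $(0,e_j)$ and $(0,-e_j)$, with $j$ uniform in $[d]$.

After an action with label $(c,x)$, let $x_E$ be the projection of $x$ on $E$. If $x_E=0$, both next labels are zero. Otherwise put $\xi=x_E/\|x_E\|$ and $\varepsilon=d^{-10}\|x_E\|$, draw $(g,c')$, and move to the state with labels

$$(0,\ x_E+\varepsilon g_0)\qquad\text{and}\qquad(\varepsilon c',\ x_E+\varepsilon g_0+\varepsilon g).$$

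The state space consists of the reachable states, and rewards are defined by (1). The dynamics do not depend on $\theta$.

Both new vectors have squared norm at most $(1-4d^{-10}+O(d^{-12}))\|x\|^2$. So $k(z,z)\le1$ everywhere, and $\|x\|\le e^{-d/2}$ in the last layer. Since $x_E\perp\mathbf1$, we also have $|\mathbb EQ|\le1$.

Before the last layer, whenever (9) applies,

$$\bar r=c+\langle x-x_E,\theta\rangle-\varepsilon(\Phi_\xi(\theta)-c_0),\tag{10}$$

with the last term absent if $x_E=0$. This is a function of $(\alpha,\bar G\theta)$. We must show that the learner cannot find a direction $\xi$ with $S_\xi<1$.

Call $\alpha$ *regular* if

$$0.9d\le\|\alpha\|^2\le1.1d,\quad0.79d\le\|\alpha\|_1\le d,\quad\|\alpha\|_4^4\le4d,\quad\|\alpha\|_\infty\le\log d,$$

and at most $\ell/2$ of its coordinates are below $\ell/(4d)$. This has probability $1-o(1)$. Let $b=G\theta+\delta\zeta$, with an independent $\zeta\sim N(0,I_p)$.

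**Lemma 2.** *Condition on a regular $\alpha$. On an extension of the probability space, there are an event $\mathcal E$ of probability $1-o(1)$ and a random vector $\bar\theta$ such that, on $\mathcal E$,*

$$\alpha_j\tanh(\alpha_j/20)\le\bar\theta_j\le0.15\,\alpha_j^2\quad\text{for all }j.$$

*Moreover, every measurable $v=v(G,b)$ with $\|v\|\le1$ satisfies*

$$\mathbb P\big(\mathcal E,\ \langle v,\theta-\bar\theta\rangle\ge d^{0.44}\big)\le e^{-\sqrt d}.$$

*Proof of Lemma 2.* Let $\nu_\lambda$ be the product law on $\prod_j\{\pm\alpha_j\}$ with weights proportional to $e^{\langle\lambda,\theta\rangle}$. Its mean has coordinates $\alpha_j\tanh(\lambda_j\alpha_j)$. Given $\alpha$, the law of $\theta$ is $\nu_{\mathbf1/10}$. Under every $\nu_\lambda$, Hoeffding's lemma gives

$$\mathbb Ee^{\langle y,\theta-\mathbb E\theta\rangle}\le e^{\|y\|^2\log^2d/2}.\tag{11}$$

*Step 1: exposing rows.* We run steps $t=0,\dots,T$, where $T=\lceil2d^{0.2}\rceil$. Step $t$ has a subspace $E_t$ with projection $\Pi_t$, starting from $E_0=\mathbb R^d$. Write $x_t=\Pi_t\theta$. Let $\mathcal N_t$ be the centered Gaussian law on $E_t$ with covariance

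$$I-\frac{x_tx_t^\top}{\|x_t\|^2+\delta^2}.$$

Given $\theta$ and the earlier steps, step $t$ starts from $p-t$ independent pairs of the form

$$(\omega_i,\ \omega_i\beta_tx_t+n_i),\tag{12}$$

where the $\omega_i$ are identically distributed centered Gaussians and $n_i\sim\mathcal N_t$ is independent of $\omega_i$. For $t=0$ these are the pairs $(\beta_0b_i,\ \text{row }i\text{ of }G)$, with $\beta_0=(\|\alpha\|^2+\delta^2)^{-1/2}$.

Mix the rows by an orthogonal matrix, chosen as a function of $\omega$, that sends $\omega$ to $(\|\omega\|,0,\dots,0)$. The first row becomes $\tilde u$, with law $\|\omega\|\beta_tx_t+\mathcal N_t$. The other rows form a matrix $G_t$ and are independent draws from $\mathcal N_t$.

Round $\|\omega\|\beta_t$ toward zero to a multiple $\kappa_t$ of $1/d$. With a fresh $\zeta_t\sim N(0,I_d)$, set

$$u_t=\tilde u+(I-\Pi_t)(\kappa_t\theta+\zeta_t),\qquad\lambda_t=\tfrac1{10}\mathbf1+\sum_{i\le t}\kappa_iu_i.$$

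The *record* of the step is $(\omega,\kappa_t,u_t)$. The records up to step $t$, together with $G_t$, determine $(G,b)$.

Let $\bar\theta_t$ be the mean of $\nu_{\lambda_t}$. Let $v_{t+1}$ be the unit vector along $\Pi_t\bar\theta_t$, or any unit vector of $E_t$ if this vanishes. Put $E_{t+1}=E_t\cap v_{t+1}^\perp$. Split each row of $G_t$ into its $v_{t+1}$ coordinate and its $E_{t+1}$ component. Gaussian conditioning gives (12) for step $t+1$, with

$$\beta_{t+1}=-\frac{\langle v_{t+1},\theta\rangle}{\|x_{t+1}\|^2+\delta^2},\qquad\operatorname{Var}\omega_i=\frac{\|x_{t+1}\|^2+\delta^2}{\|x_t\|^2+\delta^2}.$$

*Step 2: a reference law.* Call step $t$ *clean* if $\|x_t\|^2\ge d/2$ and $\|\omega\|\le2\sqrt p$. The $v_i$ are orthonormal, so while all steps are clean,

$$\sum_i\kappa_i^2\le4p\sum_i\beta_i^2\le23p/d.\tag{13}$$

Define a law $\mathbb P'_t$ by generating each record up to step $t$ differently:

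- $\omega$ has uniform direction and a norm uniform on $[0,2\sqrt p]$.
- $\kappa_i$ is independent and uniform on the multiples of $1/d$ in $[-1,1]$.
- $u_i\sim N(\kappa_i\theta,I_d)$.

The law of $\theta$ and the conditional law of $G_t$ are unchanged. Since $\|\theta\|$ is constant, under $\mathbb P'_t$ the law of $\theta$ given the records is exactly $\nu_{\lambda_t}$.

In a clean step the true density of $\|\omega\|$ is at most 2. The density ratios of the true law to the reference law are thus at most $4\sqrt p$ for $\omega$ and $2d+1$ for $\kappa_i$. The two laws of $u_i$ differ only along $x_i$. In that direction the true law is shifted by at most $\|x_i\|/d$ and has variance $\delta^2/(\|x_i\|^2+\delta^2)$, so the ratio is at most $3\sqrt d/\delta$.

The product of the three ratios is at most $\delta^{-2}$. Hence any event $\mathcal A$ concerning $\theta$, the records up to $t$ and $G_t$ satisfies

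$$\mathbb P(\mathcal A,\ \text{steps }0,\dots,t\text{ clean})\le e^{d^{0.21}}\,\mathbb P'_t(\mathcal A).\tag{14}$$

*Step 3: the good event.* Let $\mathcal E$ be the event that, for all $t\le T$:

1. step $t$ is clean;
2. $\lambda_t\in[0.05,0.15]^d$;
3. $|\langle v_i,\theta-\bar\theta_t\rangle|\le d^{0.39}$ for all $i\le t+1$.

Consider the first condition to fail. Condition 2 gives $\|\bar\theta_t\|\le0.3\sqrt d$. Together with condition 3, this gives $\|\theta-x_{t+1}\|\le0.4\sqrt d$ and so $\|x_{t+1}\|^2\ge d/2$. Thus condition 1 can fail first only through $\|\omega\|>2\sqrt p$, which has probability $e^{-\Omega(p)}$.

Condition 3 fails first with probability at most $e^{-d^{0.7}}$, by (11) and (14).

For condition 2, stop before the first unclean step. By (13), the conditional means of the terms $\kappa_iu_i$ contribute $O(p\log d/d+T/\sqrt d)=o(1)$ to each coordinate. The remainder is a martingale with conditionally Gaussian increments and total variance at most $23p/d$. The failure probability is at most $2d\exp(-\Omega(d^{0.01}))$. Hence $\mathbb P(\mathcal E)=1-o(1)$.

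Since $\sum_i\langle v_i,\theta\rangle^2\le1.1d$, some $t\le T$ has $|\langle v_{t+1},\theta\rangle|\le d^{0.4}$. Set $\bar\theta=\bar\theta_t$ for the first such $t$. On $\mathcal E$, condition 2 gives the stated coordinate bounds, and condition 3 gives

$$\|\Pi_t\bar\theta_t\|\le2d^{0.4}.\tag{15}$$

*Step 4: the remaining rows.* Fix $t$ and records satisfying (15), and work under $\mathbb P'_t$. Put $X=\theta-\bar\theta_t$, $x=\Pi_t\theta$ and $\chi=\mathbf1\{\|x\|^2\ge d/2\}$. Relative to standard Gaussian rows on $E_t$, whose expectation we denote by $\mathbb E_0$, the matrix $G_t$ has density

$$\mathcal L_\theta=\prod_{\text{rows }n}\sqrt{1+\|x\|^2/\delta^2}\ e^{-\langle n,x\rangle^2/(2\delta^2)}.$$

Let primes denote an independent copy of $\theta$. A Gaussian integral gives

$$\mathcal K:=\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=(1-q^2)^{-(p-t-1)/2},\qquad q^2=\frac{\langle x,x'\rangle^2}{(\|x\|^2+\delta^2)(\|x'\|^2+\delta^2)}.$$

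We have $1-q^2\ge\delta^2/(2d)$, so convexity gives $-\log(1-q^2)=O(d^{0.005})\,q^2$. Therefore

$$\chi\chi'\mathcal K^2\le\exp\big(O(d^{-1.005})\langle x,x'\rangle^2\big).$$

Now

$$\langle x,x'\rangle=\|\Pi_t\bar\theta_t\|^2+\langle X,x'\rangle+\langle\Pi_t\bar\theta_t,X'\rangle.$$

By (11), the sum of the last two terms is sub-Gaussian with variance proxy $3d\log^2d$. With (15), this gives $\mathbb E[\chi\chi'\mathcal K^2]\le e^{d^{0.6}}$.

Set $\Delta=d^{0.44}$ and $\beta=d^{-0.15}$. By (11), $\mathbb Ee^{2\beta\langle X,X'\rangle}\le e^{9d^{0.7}\log^2d}$. For each fixed $G_t$, apply Cauchy–Schwarz for the positive definite kernel $e^{\beta\langle y,y'\rangle}$:

$$\Big(\mathbb E_\theta\big[\chi\mathcal L_\theta e^{\beta\langle\Delta v,X\rangle}\big]\Big)^2\le e^{\beta\Delta^2}\,\mathbb E_{\theta,\theta'}\big[\chi\chi'\mathcal L_\theta\mathcal L_{\theta'}e^{\beta\langle X,X'\rangle}\big].$$

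Take $\mathbb E_0$, and use the inequalities of Markov, Jensen and Cauchy–Schwarz:

$$\mathbb P'_t(\chi=1,\ \langle v,X\rangle\ge\Delta\mid\text{records})\le e^{-\beta\Delta^2/2}\Big(\mathbb E[\chi\chi'\mathcal K^2]\ \mathbb Ee^{2\beta\langle X,X'\rangle}\Big)^{1/4}\le e^{-d^{0.72}}.$$

Applying (14) and summing over $t$ proves Lemma 2. $\square$

**Completing the proof of Theorem 3.** Let $b_0$ be $\langle\mathbf1,\theta\rangle$ rounded to a multiple of $\delta$. Define a surrogate reward $\hat r$ by (10), with $\bar G\theta$ replaced by $(b,b_0)$. In the last layer set $\hat r=c$.

By (8), $x-x_E=\bar G^\top u$ for some $\|u\|\le1$. So, with probability $1-o(1)$, we have $|\bar r-\hat r|\le d\delta$ at every pair except those with $S_\xi<1$.

Run the algorithm with mean rewards $\hat r$. This run is a function of $(\alpha,G,b,b_0)$ and independent randomness. Let $\sigma_j\in[-1,1]$ be the expected sign chosen by its output at initial state $j$.

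Fix the independent randomness and one of the at most $3d/\delta$ values of $b_0$. Apply Lemma 2 to $\sigma/\sqrt d$, and to $-\mathbf1_{I(\xi)}/\sqrt\ell$ for each query. The union bound costs $(N+1)(3d/\delta)e^{-\sqrt d}=o(1)$. Hence, with probability $1-o(1)$, every query satisfies

$$S_\xi\ge\sum_{j\in I(\xi)}\bar\theta_j-\sqrt\ell\,d^{0.44}\ge\frac\ell{50}\Big(\frac\ell{4d}\Big)^2-\sqrt\ell\,d^{0.44}\ge1,$$

and the output satisfies

$$\langle\sigma,\theta\rangle\le\|\bar\theta\|_1+d^{0.94}\le0.17d.$$

Couple the true run to this one, using a maximal coupling of the rewards at each query. The runs agree except with probability $Nd\delta+o(1)=o(1)$. When they agree and the bounds above hold, the first action alone loses

$$\frac{\|\theta\|_1-\langle\sigma,\theta\rangle}d\ge0.62.$$

The loss is always nonnegative. Averaging over $G$ therefore gives a matrix satisfying (8) for which the expected loss is at least $1/2$. For the regret claim, apply this to the algorithm that outputs the policy of a uniformly chosen episode. $\square$

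### 3.3 Demonstrations for Posterior Sampling

The policy $\pi_{Q'}$ acts like a demonstrator who has mastered an unrelated task from the same prior. Theorems 1 and 2 show that such demonstrators, followed by $L$ random actions, supply all the exploration the learner needs. The learner must be able to take over from them within the episode.

In the instances of Theorem 3, demonstrators chosen independently of $Q$ do not help, because the simulator can generate their trajectories.

## 4 Gaussian Process for Policy Search

The algorithm of Theorem 2 is summarized below.

**Algorithm 1.**

1. For $h=H,\dots,1$:
   1. Set $q_1$ to the prior law of $\mathbb E[Q\mid\text{layers}\ge h]$.
   2. For $t=1,\dots,n$:
      - Draw $Q'$ from the prior and follow $\pi_{Q'}$ through layer $h-L$.
      - Act uniformly through layer $h$, then follow $\hat\pi$.
      - Form $\pi_{h,t}$ by (3) and update $q_t$ by (4).
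   3. Set $\hat\pi_h=\frac1n\sum_t\pi_{h,t}$.
2. Return $\hat\pi$.

Rule (3) favors value functions under which the earlier actions of the episode were good. Discarding the earlier rewards keeps the learning error independent of $Z$, which is what gives identity (6). The algorithm never estimates transitions. We do not claim that the integrals in (3) can be computed efficiently.

## 5 Common Kernels and Bayesian Neural Networks

Consider $k((h,x),(h',x'))=\beta^{|h-h'|}k_0(x,x')$ with $0\le\beta<1$. This process is Markov in $h$ and has $\rho(l)\le\beta^l$. Hence

$$L\le1+\frac1{1-\beta}\log\frac{2\sqrt A}{1-\beta},$$

which does not depend on $H$. The kernel $k$ is dominated by $H$ times its block-diagonal part, so $\gamma_m(k)\le H\gamma_{Hm}(k_0)$.

On a bounded domain of fixed dimension, $\gamma_m(k_0)$ is polylogarithmic for the squared exponential kernel. It is $\tilde O(m^c)$ with $c<1$ for Matérn kernels of smoothness above $1/2$ (Vakili et al., 2021). For fixed $A$ and $\beta$, Theorem 2 is then polynomial in $H$ and $1/\epsilon$.

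A network with fixed features and a Gaussian last layer defines a GP of finite rank. With an independent last layer at each step, Theorem 2 applies with $L=1$. With one last layer shared by all steps, Theorem 3 rules out any polynomial guarantee that holds for all features and dynamics.

## 6 Conclusions

With two actions and dynamics independent of the value function, the cost of learning under the hardest GP priors with correlation time $L$ is $\exp(L^{\Theta(1)})$, up to factors polynomial in the horizon, the information gain and the inverse accuracy. A prior with bounded correlation time removes the exponential barrier of realizability, while Gaussianity alone does not. We have not optimized the exponents in Theorem 3. Our regret bound grows as $K^{2/3}$, and obtaining $\sqrt K$ with a comparable prefactor remains open.
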